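# Parent Recovery without Faithfulness in Linear Time Series via Lag-Anchored Separating Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. [2026] showed that a single separating set can expose all the parents of a variable in a stationary time series. Their proof assumes faithfulness, which in a linear stationary model can fail for every value of the parameters. We ask which parents can be missed by the sets that a partial correlation test actually accepts. We answer this exactly, on every graph and for almost all parameters, when the tested pair is $(Y_{t-D},Y_t)$ and the conditioning window has depth $L<D$, the largest lag of a parent of $Y_t$. If $Y$ has a parent in another series, no parent can be missed. Otherwise, the parent at lag $\lambda$ can be missed if and only if no parent lag $\mu$ satisfies $L\le\lambda+\mu\le D$. At the default $D=L+1$, some parent can be missed for all but an exponentially small fraction of lag patterns. For $L\ge6$, every pattern is safe exactly when $D\ge 2L-4$. In deeper windows we locate the parents up to explicit time shifts. This gives a discovery algorithm that is correct without faithfulness.

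## 1 INTRODUCTION

Constraint-based causal discovery learns a graph from conditional independence tests. In time series, methods such as PCMCI [Runge et al., 2019] use a separating set as evidence that one edge is absent. Gao et al. [2026] observed that the contents of the set say much more. Suppose that every series has a lag-1 edge to itself. They call a minimal separating set $\mathbf M$ between an earlier variable and $Y_t$ a *Lag-Anchored Separating Set* (LASS) if it contains $Y_{t-1}$, and they prove that

$$\mathbf{PA}(Y_t)\subseteq \mathbf M\cup\mathbf M_{+1},\tag{1}$$

where $\mathbf M_{+1}$ is $\mathbf M$ shifted one step forward. Their algorithm, MSSD, finds such a set and then prunes it. Its one-pair strategy searches using only the pair $(Y_{t-L-1},Y_t)$, where $L$ is the largest lag.

Statement (1) is proved for d-separation, and faithfulness transfers it to data. In linear models, faithfulness is usually justified by the fact that it holds for almost all parameters. That argument needs each edge and each noise variance to vary separately. Stationarity ties them together, so paths can cancel identically.

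This matters for (1). Take a single series with

$$Y_t=a_1Y_{t-1}+a_2Y_{t-2}+a_5Y_{t-5}+\epsilon_t .$$

Its covariances are unchanged by reversing time. Hence the children $\{Y_{t-5},Y_{t-4},Y_{t-1}\}$ of $Y_{t-6}$ make it uncorrelated with $Y_t$, whatever the coefficients are. For almost all coefficients this set is a LASS of minimum size, and (1) fails for the parent $Y_{t-2}$.

The theorem of Gao et al. is correct under its hypotheses, but no Gaussian model on this graph satisfies them. We therefore ask: *which parents can a LASS miss in a linear model?* Our contributions are as follows.

1. We determine exactly which parents can be missed when the window has depth $L$ (Theorem 2.8). One parent in another series is enough to make (1) hold for every separating set, minimal or not. This is so even on graphs that have no faithful Gaussian model.
2. For targets with no such parent, we find the sharp distance between the tested variables beyond which nothing is missed (Corollary 2.9).
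3. For windows of any depth, we extract a superset of the parents from an arbitrary separating set (Theorem 2.7). Two changes to the one-pair strategy then make it correct on every graph, for almost all parameters (Theorem 3.1).

### 1.1 Related Work

The closest work is Gao et al. [2026]. The collider at $Y_{t-1}$ in their Lemma 2.6, and the paths in their Lemma C.10, indicate where dependence should arise. Our task is to decide whether it survives cancellation. SyPI [Mastakouri et al., 2021] and CEDAR [Fesanghary, 2026] also exploit autoregressive edges, but they use them to build conditioning sets for tests of individual causes.

For untied parameters, faithfulness is typical [Spirtes et al., 2000, Meek, 1995, Boeken et al., 2024]. We borrow from this work the argument that a nonzero rational function vanishes only on a null set. Boege et al. [2024] show that a Gaussian DAG model with tied coefficients and tied variances may contain no faithful distribution. González-Pérez [2025] studies faithfulness for VARMA processes. The examples in Section 4 show that no generic faithfulness theorem can cover all the graphs considered here.

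Time reversibility of scalar Gaussian processes is classical [Weiss, 1975], and Peters et al. [2009] relate it to causal direction. Our Lemma 2.4 takes a limit in the trek rule (see Sullivant et al. [2010]).

## 2 SEPARATING SETS IN LINEAR STATIONARY MODELS

Section 2.1 gives the definitions, Section 2.2 the assumptions, and Section 2.3 the results.

### 2.1 Preliminaries

There are $n$ series, with time indexed by $\mathbb Z$. The graph $\mathcal G$ is invariant under time shifts. Each variable has finitely many parents, all at lags of at least 1. For a set $\mathbf M$ of variables, let $\mathbf M_{+h}=\{Z_{u+h}:Z_u\in\mathbf M\}$.

**Definition 2.1** (Linear Stationary SCM). The model on $\mathcal G$ is

$$X^j_u=\sum_{X^i_{u-\tau}\in\mathbf{PA}(X^j_u)}(A_\tau)_{ji}\,X^i_{u-\tau}+\epsilon^j_u,$$

with independent centered noises of variance $\sigma_j^2>0$. The parameter $\theta$ lists the edge coefficients and the variances. It ranges over the open set $\Theta$ on which $\det(I-\sum_\tau A_\tau z^\tau)\ne0$ for $|z|\le1$. Zero coefficients are allowed in $\Theta$. We always use the stationary solution.

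Let $\Sigma$ denote the covariance. It is positive definite on every finite set of variables, because each variable has its own noise. The partial covariance is

$$c(x,y\mid\mathbf M)=\Sigma_{xy}-\Sigma_{x\mathbf M}\Sigma_{\mathbf{MM}}^{-1}\Sigma_{\mathbf My}.$$

**Definition 2.2** (Separating Set). A finite set $\mathbf M$, containing neither $x$ nor $y$, *separates* them if $c(x,y\mid\mathbf M)=0$. A LASS for $(Y_s,Y_t)$ is an inclusion-minimal separating set that contains $Y_{t-1}$.

This is the population version of the test used in the linear experiments of Gao et al. For Gaussian noise it is conditional independence. Since $c$ depends only on $\theta$, we take the noise to be Gaussian in all proofs.

**Definition 2.3** (Own and Cross Parents). A parent of $Y_t$ is an *own parent* if it belongs to the series $Y$, and a *cross parent* otherwise. The series $Y$ is *driven* if it has a cross parent, and *autonomous* otherwise. A set $\mathbf M$ *covers* $Z_u$ if $Z_u\in\mathbf M$ or $Z_{u-1}\in\mathbf M$.

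Thus (1) says that $\mathbf M$ covers every parent. We write $\Lambda$ for the set of lags of the own parents of $Y_t$, and $L$ for the largest lag of any of its parents. The window of depth $\ell$ is $\mathbf C_\ell=\{X^i_{t-\tau}:1\le i\le n,\ 1\le\tau\le\ell\}$.

### 2.2 Assumptions

We keep the structural assumption of Gao et al. and replace faithfulness by a condition that holds almost everywhere.

**Assumption A1** (Lag-1 Self-Edges). Every series has the edge $X^j_{u-1}\to X^j_u$.

**Assumption A2** (Generic Parameters). All edge coefficients are nonzero, and every partial covariance that vanishes at $\theta$ vanishes on all of $\Theta$.

The Yule–Walker equations show that each partial covariance is a rational function of $\theta$ with rational coefficients. There are countably many such functions, so A2 fails only on a set of Lebesgue measure zero. We assume A1 and A2 from now on.

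### 2.3 Theoretical Guarantees

We give the short proofs here and sketch the longer ones, which appear in full in Appendix A.

Lemma 2.4 identifies one kind of dependence that tied parameters cannot destroy.

**Lemma 2.4** (Directed Paths Do Not Cancel). *If a directed path from $x$ to $y$ avoids $\mathbf M$, then $c(x,y\mid\mathbf M)\neq0$ for some parameter with unit variances. Hence $\mathbf M$ does not separate $x$ and $y$.*

*Proof.* Give each edge of lag $\tau$ the coefficient $\delta^\tau$, for small $\delta>0$. Let $t_v$ be the time of $v$. Let $\Pi_{vw}$ count the directed paths from $w$ to $v$, with $\Pi_{vv}=1$. These counts grow at most exponentially in $t_v-t_w$. Since $v=\sum_w\Pi_{vw}\delta^{t_v-t_w}\epsilon_w$,

$$\delta^{t_{v'}-t_v}\Sigma_{vv'}=\sum_w\Pi_{vw}\Pi_{v'w}\,\delta^{2(t_{v'}-t_w)}\longrightarrow\Pi_{vv'}\qquad(\delta\to0).$$

The rescaling is a diagonal conjugation, and $\Pi_{\mathbf{MM}}$ is unitriangular. Therefore

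$$\delta^{t_x-t_y}c(y,x\mid\mathbf M)\longrightarrow\Pi_{yx}-\Pi_{y\mathbf M}\Pi_{\mathbf{MM}}^{-1}\Pi_{\mathbf Mx}.$$

Let $f_m$ count the paths from $x$ to $m\in\mathbf M$ that meet $\mathbf M$ only at $m$. Splitting paths at their first visit to $\mathbf M$ gives $\Pi_{\mathbf Mx}=\Pi_{\mathbf{MM}}f$. So the limit is $\Pi_{yx}-\Pi_{y\mathbf M}f$, the number of directed paths from $x$ to $y$ that avoid $\mathbf M$. This number is positive. □

In the next three results, $s<t$, and $\mathbf M$ is any set that separates $Y_s$ and $Y_t$ and whose variables have times strictly between $s$ and $t$. Lemma 2.5 finds a shifted copy of the cross parents in such a set.

**Lemma 2.5** (Location of Cross Parents). *There is $w\le t$ such that $Y_{w-1}\in\mathbf M$ and $\mathbf M$ covers every cross parent of $Y_w$.*

*Proof sketch.* Otherwise, every conditioned variable of $Y$ is bypassed by a collider path through a parent series. An expansion in weak cross coefficients leaves two terms of opposite sign. As the lag-1 coefficient of $Y$ tends to 1, only one of them survives. See Appendix A.2. □

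Lemma 2.6 treats the own parents. Here the distinction between driven and autonomous series appears.

**Lemma 2.6** (Location of Own Parents). *Suppose that $Y$ is driven, or that every variable of $\mathbf M$ has time at least $s+L$. Then there is $w\le t$ such that $\mathbf M$ contains every own parent of $Y_w$.*

*Proof sketch.* The second hypothesis is handled by Lemma 2.4. Under the first, view the partial covariance as a function of the lag-1 coefficient of a parent series. If the residuals of both $Y_s$ and $Y_t$ depend on the remote past, its first-order term has a double pole that nothing else cancels. See Appendix A.3. □

Together, the two lemmas give a parent superset with no minimality or anchoring condition.

**Theorem 2.7** (A Superset from Any Separating Set). *Let $H(\mathbf M)=\{h\ge0:Y_{t-1-h}\in\mathbf M\}$. Under either hypothesis of Lemma 2.6,*

$$\mathbf{PA}(Y_t)\subseteq\bigcup_{h\in H(\mathbf M)}\big(\mathbf M_{+h}\cup\mathbf M_{+(h+1)}\big).\tag{2}$$

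*Proof.* In each lemma $Y_{w-1}\in\mathbf M$, so $h=t-w$ belongs to $H(\mathbf M)$. Shift the conclusion of that lemma forward by $h$. □

Theorem 2.8 is our main result. It decides when the term $h=0$ suffices in the window of depth $L$.

**Theorem 2.8** (The Parents That Can Be Missed). *Let $D\ge L+1$ and $s=t-D$, and consider the sets $\mathbf M\subseteq\mathbf C_L$ that separate $Y_s$ and $Y_t$. All of them contain $Y_{t-1}$. Moreover:*

*(a) If $Y$ is driven, every such set contains all own parents of $Y_t$ and covers all its cross parents. In particular, (1) holds.*

*(b) If $Y$ is autonomous, let*

$$B(D)=\{\lambda\in\Lambda:\ \lambda+\mu\notin[L,D]\ \text{ for all }\mu\in\Lambda\}.$$

*Every such set covers $Y_{t-\lambda}$ for all $\lambda\in\Lambda\setminus B(D)$. Some LASS in $\mathbf C_L$ covers no $Y_{t-\lambda}$ with $\lambda\in B(D)$.*

*Proof.* Part (a), which includes $Y_{t-1}\in\mathbf M$, is proved in Appendix A.4. Let $Y$ be autonomous, so that $1,L\in\Lambda$.

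*Covered parents.* Take $\lambda,\mu\in\Lambda$. Below, dots denote lag-1 edges that end before the window. If $L+1\le\lambda+\mu\le D$, the path

$$Y_s\to\cdots\to Y_{t-\lambda-\mu}\to Y_{t-\lambda}\to Y_t$$

meets $\mathbf C_L$ only at $Y_{t-\lambda}$. Lemma 2.4 gives $Y_{t-\lambda}\in\mathbf M$. The choice $(\lambda,\mu)=(1,L)$ gives $Y_{t-1}\in\mathbf M$. If $\lambda+\mu=L$, the path

$$Y_s\to\cdots\to Y_{t-L-1}\to Y_{t-\lambda-1}\to Y_{t-\lambda}\to Y_t$$

shows in the same way that $Y_{t-\lambda}$ is covered.

*Missed parents.* Let $I=[s,t-L-1]$ and

$$\mathbf M^\circ=\{Y_{u+\mu}:u\in I,\ \mu\in\Lambda\}\cap\mathbf C_L .$$

Let $a_\mu$ be the coefficients of $Y$ and $\gamma$ its autocovariance. Define the backward residual $\tilde\epsilon_u=Y_u-\sum_{\mu}a_\mu Y_{u+\mu}$. For $v>u$, the Yule–Walker equations give

$$\operatorname{Cov}(\tilde\epsilon_u,Y_v)=\gamma(v-u)-\sum_\mu a_\mu\gamma(v-u-\mu)=0 .$$

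For $u\in I$, each $Y_{u+\mu}$ either has its time in $I$ or belongs to $\mathbf M^\circ$. Repeated substitution therefore writes $Y_s$ as a linear combination of $\mathbf M^\circ$ and of the $\tilde\epsilon_u$ with $u\in I$. These residuals are uncorrelated with $\mathbf M^\circ$ and with $Y_t$. Hence $\mathbf M^\circ$ separates $Y_s$ and $Y_t$.

If $\mathbf M^\circ$ covers $Y_{t-\lambda}$, then $u+\mu\in\{t-\lambda,t-\lambda-1\}$ for some $u\in I$ and $\mu\in\Lambda$. This forces $\lambda+\mu\in[L,D]$, so $\lambda\notin B(D)$. Any minimal separating subset of $\mathbf M^\circ$ contains $Y_{t-1}$ by the first part, and is the required LASS. □

Corollary 2.9 shows how common the exceptions are and how far back the source variable $Y_s$ must be placed to remove them.

**Corollary 2.9** (Frequency and Threshold). *Consider the autonomous lag patterns $\{1,L\}\subseteq\Lambda\subseteq[1,L]$.*

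*(i) For $D=L+1$, the fraction of patterns for which every LASS in $\mathbf C_L$ satisfies (1) is at most $(7/8)^{\lfloor(L-1)/4\rfloor}$.*

*(ii) For $L\ge6$ and $D\ge L+1$, every pattern has this property if and only if $D\ge2L-4$.*

*Proof.* (i) The triples $\{\lambda,L-\lambda,L+1-\lambda\}$, for even $\lambda$ with $2\le\lambda<L/2$, are disjoint subsets of $[2,L-1]$. There are $\lfloor(L-1)/4\rfloor$ of them. A uniformly random pattern meets each triple in exactly $\{\lambda\}$ with probability $1/8$, independently. In that event $\lambda\in B(L+1)$.

(ii) Suppose that $D\ge2L-4$ and $\lambda\in B(D)$. Taking $\mu=1$ gives $\lambda\le L-2$, and taking $\mu=L$ gives $\lambda\ge L-3$. Then $L\le2\lambda\le D$, which contradicts the choice $\mu=\lambda$. Conversely, if $D\le2L-5$ and $\Lambda=\{1,L-2,L\}$, then $L-2\in B(D)$. □

**Comparison with PCMCI.** An edge is a directed path, so Lemma 2.4 implies that adjacent variables are never separated. This is adjacency faithfulness in the sense of Ramsey et al. [2006], applied to partial correlations. A method that only deletes edges between separated pairs therefore loses no true edge. The failure in Theorem 2.8(b) arises from reading the contents of the separating set.

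## 3 ONE-PAIR DISCOVERY WITHOUT FAITHFULNESS

Algorithm 1 changes the one-pair strategy of MSSD in two places. It moves the source back to twice the window depth, and it replaces (1) by (2). It is run once for each target series.

**Algorithm 1** One-pair discovery for linear models

1. **Input:** a target $Y_t$ and a bound $\tau_{\rm ub}\ge L$.
2. Set $s=t-2\tau_{\rm ub}$.
3. **Stage 1.** Test subsets $\mathbf M\subseteq\mathbf C_{\tau_{\rm ub}}$, in any order, until one separates $Y_s$ and $Y_t$.
4. Let $\mathbf S$ be the right side of (2), intersected with $\mathbf C_{\tau_{\rm ub}}$.
5. **Stage 2.** Return $\{p\in\mathbf S:c(p,Y_t\mid\mathbf S\setminus\{p\})\ne0\}$.

**Theorem 3.1** (Recovery of the Parent Set). *Under A1 and A2, with exact tests, Algorithm 1 returns $\mathbf{PA}(Y_t)$.*

*Proof.* The parent set separates $Y_s$ and $Y_t$, so Stage 1 stops. Every variable of $\mathbf M$ has time at least $s+L$, so Theorem 2.7 gives $\mathbf{PA}(Y_t)\subseteq\mathbf S$. The noise of $Y_t$ is uncorrelated with $\mathbf S$. Hence

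$$c(p,Y_t\mid\mathbf S\setminus\{p\})=a_p\operatorname{Var}(p\mid\mathbf S\setminus\{p\}),$$

where $a_p$ is the coefficient of $p$ in the equation for $Y_t$. It is nonzero exactly when $p$ is a parent. □

**Practical Considerations.** A more distant source usually gives weaker correlations. If the target is known to be driven, Theorem 2.7 allows the original choice $s=t-\tau_{\rm ub}-1$.

**Computational Analysis.** Let $d=|\mathbf{PA}(Y_t)|$. If sets are tried by increasing size, Stage 1 uses at most $(n\tau_{\rm ub}+1)^d$ tests, each conditioning on at most $d$ variables. Then $|\mathbf S|\le2d^2$, which bounds the number of tests in Stage 2.

## 4 EXAMPLES

### 4.1 An Autonomous Target

Let $\Lambda=\{1,2,5\}$ and $D=6$. By the proof of Theorem 2.8(b), every separating set in $\mathbf C_5$ contains $Y_{t-1}$ and $Y_{t-5}$. It must also meet the path $Y_{t-6}\to Y_{t-4}\to Y_{t-2}\to Y_t$. So there are exactly two smallest separating sets: the parent set and $\mathbf M^\circ=\{Y_{t-1},Y_{t-4},Y_{t-5}\}$.

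A search by size with random tie-breaking selects $\mathbf M^\circ$ with probability $1/2$, even with exact tests. Pruning cannot then restore $Y_{t-2}$.

### 4.2 A Driven Target with No Faithful Gaussian Model

Theorem 2.8(a) cannot be obtained by first proving faithfulness for driven targets. Let $Z$ be an AR(1) series and

$$Y_u=\alpha Y_{u-1}+bZ_{u-1}+b'Z_{u-5}+\epsilon_u .$$

Let $\mathbf M=\{Y_0,Y_4\}\cup\{Z_u:-4\le u\le7,\ u\ne1,3\}$. The path $Y_2\leftarrow Z_1\to Y_6\to Y_7\to Y_8$ is open given $\mathbf M$.

Condition first on $\mathbf M\setminus\{Y_4\}$, and put $\xi_k=Y_{2k}-\alpha^2Y_{2k-2}$. The pairs $(\xi_1,\xi_3)$ and $(\xi_2,\xi_4)$ are then independent, with the same covariance matrix. So $\omega=\xi_1-\alpha^2\xi_2$ is independent of $(\alpha^2\xi_1+\xi_2,\ \alpha^2\xi_3+\xi_4)$, which determines $(Y_4,Y_8)$. Since $Y_2$ is an affine function of $\omega$ and $Y_4$, we have $c(Y_2,Y_8\mid\mathbf M)=0$ for all parameters.

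## 5 CONCLUSION

In linear stationary models, a separating set can reveal the parents even when faithfulness is impossible. In the window of depth $L$, it always does so for a driven target. For an autonomous target, the exceptions come from time reversal and are determined by the pairwise sums of the lags. Moving the source further back removes them. Appendix B states the limits of these results.

## Appendix

## A Theoretical Guarantees

### A.1 Test Models

By A2, a set that separates at $\theta$ separates at every point of $\Theta$. We evaluate it in *test models*, defined as follows.

- All noise variances are 1.
- Some own edges of $Y$ are kept, with stable coefficients $a_\lambda$.
- A set $E$ of cross edges into $Y$ is kept, each with coefficient $\sqrt\kappa$. We write such an edge as $(Z,\tau)$, for the parent $Z_{t-\tau}$.
- Each series appearing in $E$ keeps its lag-1 self-edge, with coefficient $\rho\in(0,1)$.
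- All other coefficients are zero.

These models are block triangular, so they belong to $\Theta$. Write $\mathbf M=\mathbf M_Y\cup\mathbf M'$, where $\mathbf M_Y$ is the part of $\mathbf M$ in the series $Y$ and $\mathbf M'$ is the rest. For a series $Z$ appearing in $E$, let $\Gamma_Z(u,v)=\operatorname{Cov}(Z_u,Z_v\mid\mathbf M')$.

**Fact A.1.** *Let $u\le v$ and $k=v-u$. If $\mathbf M$ contains one of $Z_u,\dots,Z_v$, then $\Gamma_Z(u,v)=0$. Otherwise,*

$$\Gamma_Z(u,v)=\frac{\rho^{k}(1-\rho^{2i})(1-\rho^{2j})}{(1-\rho^2)(1-\rho^{2(i+k+j)})}\in\Big(0,\frac{\rho^k}{1-\rho^2}\Big].$$

*Here $Z_{u-i}$ and $Z_{v+j}$ are the nearest variables of $Z$ in $\mathbf M$ on either side. If there is none on a side, the distance is $\infty$, and $\rho^\infty=0$.*

*Proof.* The series $Z$ is Markov and is independent of the other series in $\mathbf M'$. This gives the first claim, and shows that only the two nearest conditioned variables matter.

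Put $V_m=(1-\rho^{2m})/(1-\rho^2)$. Conditioning on $Z_{u-i}$ and then on $Z_{v+j}$ gives

$$\rho^kV_i-\frac{\rho^{k+j}V_i\cdot\rho^jV_{i+k}}{V_{i+k+j}}=\frac{\rho^kV_iV_j}{V_{i+k+j}},$$

because $V_{i+k+j}=V_j+\rho^{2j}V_{i+k}$. □

In a test model, $Y_u=\sum_\lambda a_\lambda Y_{u-\lambda}+\eta_u$, where $\eta_u=\epsilon_u+\sqrt\kappa\sum_{(Z,\tau)\in E}Z_{u-\tau}$. Thus

$$\operatorname{Cov}(\eta_u,\eta_v\mid\mathbf M')=\mathbb 1\{u=v\}+\kappa N(u,v),\qquad N(u,v)=\sum_{(Z,\tau),(Z,\tau')\in E}\Gamma_Z(u-\tau,v-\tau')\ge0 .$$

The sum is over pairs of edges from the same series.

For a variable $x$ of $Y$, consider its residual after regression on $\mathbf M_Y$ at $\kappa=0$. Write this residual as $\sum_u g_x(u)\epsilon_u$. The sequence $g_x$ is absolutely summable and does not depend on $\rho$.

**Fact A.2.** *Let $x,y$ be variables of $Y$. If $c(x,y\mid\mathbf M)=0$ for all $\kappa\ge0$, then*

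$$\sum_{u,v}g_x(u)\,N(u,v)\,g_y(v)=0.\tag{3}$$

*Proof.* Given $\mathbf M'$, the covariance matrix of $(x,y,\mathbf M_Y)$ has the form $\Sigma^{(0)}+\kappa\Sigma^{(1)}$. The partial covariance is an entry of its Schur complement. Its derivative at $\kappa=0$ is $r_x^\top\Sigma^{(1)}r_y$, where $r_x,r_y$ are the coefficient vectors of the two residuals at $\kappa=0$. Expressing the variables of $Y$ in terms of $\eta$ turns this into the left side of (3). □

### A.2 Proof of Lemma 2.5

Use the test model with every cross edge into $Y$, with $\rho=1/2$, and with only the lag-1 own edge, of coefficient $\alpha\in(0,1)$. Let $u_1<\dots<u_r$ be the times of $\mathbf M_Y$, and put $u_0=s$ and $u_{r+1}=t$.

Suppose that the lemma fails. For each $i\in[1,r]$, some cross parent of $Y_{u_i+1}$ is then uncovered. By Fact A.1, $N(u_i,u_i+1)>0$.

Define $\xi_0=Y_s=\sum_{u\le s}\alpha^{s-u}\eta_u$ and, for $1\le i\le r+1$,

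$$\xi_i=Y_{u_i}-\alpha^{u_i-u_{i-1}}Y_{u_{i-1}}=\sum_{u_{i-1}<u\le u_i}\alpha^{u_i-u}\eta_u .$$

These sums involve disjoint sets of times. Hence $\operatorname{Cov}(\xi\mid\mathbf M')=\Delta+\kappa\bar N$, where $\Delta$ is positive diagonal and $\bar N$ has nonnegative entries. Moreover,

$$\bar N_{i,i+1}\ge\alpha^{u_{i+1}-u_i-1}N(u_i,u_i+1)\qquad(1\le i\le r).\tag{4}$$

Let $Q=(\Delta+\kappa\bar N)^{-1}$. The variable $Y_s$ occurs only in $\xi_0$ and $\xi_1$, and $Y_t$ occurs only in $\xi_{r+1}$. So the $(Y_s,Y_t)$ entry of the precision matrix of $(Y_{u_0},\dots,Y_{u_{r+1}})$ given $\mathbf M'$ is

$$Q_{0,r+1}-\alpha^{u_1-s}Q_{1,r+1}.$$

It vanishes because $\mathbf M$ separates. Put $K=\Delta^{-1}\bar N$, so that $Q=\sum_{k\ge0}(-\kappa K)^k\Delta^{-1}$ for small $\kappa$. The coefficient of $\kappa^r$ gives

$$(K^r)_{0,r+1}=\alpha^{u_1-s}(K^r)_{1,r+1}\qquad\text{for all }\alpha\in(0,1).\tag{5}$$

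Now let $\alpha\uparrow1$. Then $\Delta_{00}=1/(1-\alpha^2)\to\infty$, while the other diagonal entries of $\Delta$ have finite positive limits. By Fact A.1, $C=\sup_u\sum_vN(u,v)$ is finite, and it does not depend on $\alpha$. Hence $\bar N_{00}\le C\Delta_{00}$, and all other entries of $\bar N$ stay bounded. It follows that $K$ stays bounded and that $K_{0i}\to0$ for $i\ge1$.

Every product contributing to the left side of (5) contains some $K_{0i}$ with $i\ge1$, so that side tends to zero. The right side is at least $\alpha^{u_1-s}\prod_{i=1}^rK_{i,i+1}$, which stays away from zero by (4). This is a contradiction. The argument includes $r=0$, where (5) reads $0=\alpha^{t-s}$. □

### A.3 Proof of Lemma 2.6

Call a time $u\le t$ *open* if some directed path from $Y_u$ to $Y_t$ stays in the series $Y$ and has no variable in $\mathbf M$. The time $t$ is open. It suffices to show that the open times are bounded below. Indeed, if $w$ is the earliest one, an own parent of $Y_w$ outside $\mathbf M$ would give an earlier open time.

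**Case 1: every variable of $\mathbf M$ has time at least $s+L$.** Suppose that some $u<s$ is open. On its path, the first variable with time at least $s$ has time at most $s+L-1$. Lag-1 edges lead from $Y_s$ to this variable without meeting $\mathbf M$. So $s$ is open, contrary to Lemma 2.4.

**Case 2: $Y$ is driven.** Fix a cross edge $(Z,\tau)$ and take $E=\{(Z,\tau)\}$. Keep all own edges, with coefficients that are algebraically independent over $\mathbb Q$ and satisfy $\sum_\lambda|a_\lambda|<1$. Put

$$\varphi(z)=1-\sum_{\lambda\in\Lambda}a_\lambda z^\lambda,\qquad\mathbb F=\mathbb Q(a_\lambda:\lambda\in\Lambda).$$

As a polynomial in $a_1$, $\varphi$ has degree one and coprime coefficients. By Gauss's lemma it is irreducible in $\mathbb F[z]$, so its roots are simple. They lie outside the closed unit disc.

Write $g=g_{Y_s}$ and $\tilde g=g_{Y_t}$. Both sequences take values in $\mathbb F$ and vanish after time $t$. The two residuals involve only variables with times at least $s$. Hence, for $u<s$,

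$$g(u)=\sum_\lambda a_\lambda g(u+\lambda),\qquad\tilde g(u)=\sum_\lambda a_\lambda\tilde g(u+\lambda).\tag{6}$$

By Lemma 2.5, $\mathbf M$ contains a variable of $Z$. Let $Z_{m-\tau}$ be the earliest one. Fact A.1 gives $N(u,v)=0$ for $u<m\le v$, and

$$N(u,v)=\frac{\rho^{|u-v|}-\rho^{2m-u-v}}{1-\rho^2}\qquad(u,v<m).$$

Equation (3) therefore becomes

$$G(\rho)\tilde G(\rho)=J(\rho)+R(\rho)\qquad(0<\rho<1),\tag{7}$$

where

$$G(\rho)=\sum_{u<m}g(u)\rho^{m-u},\qquad \tilde G(\rho)=\sum_{u<m}\tilde g(u)\rho^{m-u},$$

$$J(\rho)=\sum_{u,v<m}g(u)\tilde g(v)\rho^{|u-v|},\qquad R(\rho)=(1-\rho^2)\sum_{m\le u,v\le t}g(u)N(u,v)\tilde g(v).$$

We locate the poles of these functions.

- By (6), $p=\varphi G$ and $\tilde p=\varphi\tilde G$ are polynomials over $\mathbb F$.
- For $k\ge1$, the coefficient of $\rho^k$ in $J$ is $J_k=\sum_{u<m}[g(u)\tilde g(u-k)+\tilde g(u)g(u-k)]$. By (6), $J_k=\sum_\lambda a_\lambda J_{k-\lambda}$ for all large $k$. Thus $\varphi J$ is a polynomial.
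- By Fact A.1, the finite sum $R$ is a rational function whose poles are roots of unity.

So (7) is an identity of rational functions. At a root $z_0$ of $\varphi$, its right side has at most a simple pole. Its left side is $p\tilde p/\varphi^2$. Hence $p(z_0)=0$ or $\tilde p(z_0)=0$. By irreducibility, $\varphi$ divides $p$ or $\tilde p$. Thus $G$ or $\tilde G$ is a polynomial, and one of $g,\tilde g$ vanishes at all sufficiently early times.

Now work in the scalar model at $\kappa=0$. Its coefficients are algebraically independent, so Lemma 2.4 applies to it. If $g$ vanished at all early times, then $c(Y_u,Y_s\mid\mathbf M_Y)=0$ for all early $u$. This is impossible, because the lag-1 path from $Y_u$ to $Y_s$ avoids $\mathbf M$.

Therefore $\tilde g$ vanishes at all early times, and $c(Y_u,Y_t\mid\mathbf M_Y)=0$ for all early $u$. By Lemma 2.4, no such $u$ is open. □

### A.4 Proof of Theorem 2.8(a)

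Some parent has lag $L$. It determines the shift in one of the two lemmas, and we treat the other kind of parent directly.

**Case 1: a cross parent $Z_{t-L}$ has lag $L$.** Lemma 2.5 gives $w\le t$ such that $\mathbf M$ covers every cross parent of $Y_w$, including $Z_{w-L}$. Since $\mathbf M\subseteq\mathbf C_L$, this forces $w=t$ and $Z_{t-L}\in\mathbf M$. So every cross parent of $Y_t$ is covered.

Suppose that an own parent $q=Y_{t-\lambda}$ is not in $\mathbf M$. Use the test model with $E=\{(Z,L)\}$ and with only the own edge of lag $\lambda$, of coefficient $a$. Since $Z_{t-L}\in\mathbf M$,

$$0=c(Y_s,Y_t\mid\mathbf M)=a\,c(Y_s,q\mid\mathbf M)\qquad(|a|<1).$$

By continuity, $c(Y_s,q\mid\mathbf M)=0$ also at $a=0$, for all $\kappa$. At $a=\kappa=0$, the residuals of $Y_s$ and $q$ are $\epsilon_s$ and $\epsilon_{t-\lambda}$. Fact A.2 therefore gives

$$\Gamma_Z(s-L,\ t-\lambda-L)=0 .$$

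Both times precede the window, so this covariance is positive by Fact A.1. This is a contradiction.

**Case 2: $L\in\Lambda$.** Lemma 2.6 gives $w\le t$ such that $\mathbf M$ contains every own parent of $Y_w$, including $Y_{w-L}$. This forces $w=t$. So $\mathbf M$ contains every own parent of $Y_t$.

Suppose that a cross parent $Z_{t-\tau}$ is uncovered. Use the test model with $E=\{(Z,\tau)\}$ and all own edges. The path

$$Y_s\to\cdots\to Y_{t-1-L}\to Y_{t-1}$$

avoids $\mathbf M_Y\setminus\{Y_{t-1}\}$. By Lemma 2.4, we can choose the own coefficients so that $c(Y_s,Y_{t-1}\mid\mathbf M_Y\setminus\{Y_{t-1}\})\ne0$ at $\kappa=0$. The coefficient $\beta$ of $Y_{t-1}$ in the regression of $Y_s$ on $\mathbf M_Y$ is then nonzero.

Hence $g_{Y_s}(t-1)=-\beta$, and $g_{Y_s}(u)=0$ for $u\ge t$. At $\kappa=0$, the residual of $Y_t$ is $\epsilon_t$. So Fact A.2 gives

$$\sum_{u\le t-1}g_{Y_s}(u)\,\Gamma_Z(u-\tau,t-\tau)=0\qquad(0<\rho<1).$$

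Because $Z_{t-\tau}$ is uncovered, Fact A.1 gives $\Gamma_Z(t-1-\tau,t-\tau)=\rho+O(\rho^3)$ as $\rho\to0$. It also shows that the terms with $u\le t-2$ sum to $O(\rho^2)$. The left side is thus $-\beta\rho+O(\rho^2)$, which is a contradiction. □

## B Limitations and Future Work

**Limitation 1: The tested pair and the window.** Our source variable belongs to the target series, as in the one-pair strategy. We do not analyze sources from other series or the scanning variants of MSSD. For windows deeper than $L$ we prove (2). We leave open whether every LASS of a driven target satisfies (1) in such windows.

**Limitation 2: Exact tests.** All results concern population partial correlations, and we give no sample complexity bound. No uniform signal strength is possible under A2 alone. For example, adding a weak cross edge to the model of Section 4.1 leaves the partial correlation given $\mathbf M^\circ$ arbitrarily close to zero. Quantifying how strongly a target must be driven is a natural next step.
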